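# Metric Entropy Measures the Replicability of Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Maddalena and Jones used the metric entropy $H(\epsilon)$ of a ball in a reproducing kernel Hilbert space (RKHS) to bound from below the number of evaluations needed to minimize a function in that ball. For Matérn kernels, their bound has the wrong exponent. We ask which cost of global optimization the entropy does measure, and show that it is the number of different answers an optimizer must give on the same function. Let $L(\epsilon)$ be the least number of distinct $\epsilon$-optimal points to which an algorithm can confine its reports, for each function, when its evaluations carry arbitrarily small errors. For every continuous kernel whose entropy grows regularly with an exponent below $2$, we prove that
$$H(\epsilon)\asymp\int_\epsilon^1L(t)\,\frac{dt}{t}.$$
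An envelope form of this relation holds without any regularity, and the threshold $2$ is sharp. It follows that $L(\epsilon)\asymp H(\epsilon)/\log\frac1\epsilon$ for the squared exponential kernel, and $L(\epsilon)\asymp\epsilon^{-d/(\nu+d/2)}$ for the Matérn kernel. In the Matérn case, one algorithm attains the optimal orders of list size, number of evaluations and tolerated error simultaneously.

## 1 Introduction

Efficient global optimization looks for a minimizer of an expensive function using few evaluations. In its non-Bayesian analysis, the function lies in the unit ball $S$ of an RKHS. Xu, Jiang, Maddalena and Jones [1] proved that deterministic algorithms need $\Omega(H(4\epsilon)/\log\frac1\epsilon)$ evaluations to reach simple regret $\epsilon$, where $H$ is the metric entropy of $S$ in the uniform norm.

As they observe, this bound is not tight. For the Matérn kernel, the entropy has order $\epsilon^{-d/(\nu+d/2)}$, while the number of evaluations has order $\epsilon^{-d/\nu}$ [2]. No better estimate of the entropy can close this gap. We therefore keep the entropy and ask: *is there a cost of global optimization that metric entropy characterizes for general kernels?*

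The cost we find concerns replicability. Run an optimizer several times on one function, with slightly different rounding errors in the evaluations. Many points are $\epsilon$-optimal, so the runs may disagree. A designer can reduce the disagreement by rounding, by careful tie-breaking, or by taking more evaluations. We call the smallest achievable worst-case number of distinct reports the *list size* $L(\epsilon)$. Under Gaussian noise, $1/L(\epsilon)$ is the best probability with which an optimizer can be guaranteed to return one particular good point.

Since the report is a point of $\mathbb R^d$, one might expect $d+1$ answers to suffice, as they do for rounding a vector [6]. The right number is instead governed by the entropy of the whole function class. Tab. 1 compares it with the bounds of [1, 2].

| Work | Quantity | SE kernel | Matérn kernel | General kernel |
|---|---|---|---|---|
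| [2] | evaluations | N/A | $\Theta(\epsilon^{-d/\nu})$ | N/A |
| [1] | evaluations | $\Omega(\ell^{d/2-1})$ | $\Omega(\epsilon^{-\frac d{\nu+d/2}}/\ell)$ | $\Omega(H(4\epsilon)/\ell)$ |
| This paper | list size | $\Theta((\ell/\log\ell)^d)$ | $\Theta(\epsilon^{-\frac d{\nu+d/2}})$ | $\int_\epsilon^1L(t)\frac{dt}t=\Theta(H(\epsilon))$ |

*Table 1. Here $\ell=\log\frac1\epsilon$, and SE means squared exponential. The last entry assumes that $H$ is regular (Def. 4.2).*

Our contributions are the following.

- We prove a two-sided relation between list size and metric entropy for every continuous kernel. Its constants do not depend on the kernel, the feasible set or the dimension (Thm. 5.1). It covers all growth exponents below $2$ and fails at $2$.
- For regular entropy, we show that the expression in [1] is a lower bound on the list size, however many evaluations are allowed. The list size in turn bounds the number of evaluations from below.
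- We determine the list size up to constants for the SE and Matérn kernels. For finite-rank kernels and small $\epsilon$, we determine it exactly.

## 2 Related work

**Evaluation Complexity.** Bull [2] found the minimax rate for Matérn kernels. For convex symmetric classes, deterministic optimization is essentially as hard as uniform approximation [3], and Krieg [4] recently bounded the gain from randomization. Like [1], these works count evaluations.

**List Replicability.** Global stability was introduced in [5], and list replicability in [6, 7]. Their equivalence in PAC learning is due to Chase, Moran and Yehudayoff [7]. Lower bounds through open covers and the Borsuk–Ulam theorem appear in [8, 9]. Our Lem. 5.1 and Lem. 5.2 adapt these ideas, and we claim no novelty for their method. List replicability has also been studied for bandits [10], and a metric notion of reproducibility for convex optimization [11]. The sharp list bounds that we know of concern particular finite-dimensional or discrete problems, such as coin biases and halfspaces. We know of no earlier characterization by metric entropy.

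**Nonlinear Widths and Entropy.** The Borsuk–Ulam theorem gives lower bounds for continuous approximation methods [12], and Siegel [13] applied it to nonlinearly embedded spheres. Entropy is known to control approximation by Lipschitz methods [14] and by measurements with a fixed noise level [15]. Without such quantitative stability, entropy gives no lower bound for general classes [13, 14]. Our errors may be arbitrarily small, and only a minimizer has to be found, so those results do not apply.

**Gaussian Geometry.** We use Gordon's inequalities [16] and the duality theorem of Artstein, Milman and Szarek [18]. Our general upper bound rests on the classical random-subspace argument known as the low $M^*$ estimate [16, 17]. The main new step is a Dudley-type inequality in which the list size replaces the entropy (Lem. 5.4).

## 3 Problem Statement

We consider the problem $\min_{x\in\mathcal X}f(x)$, where $f$ belongs to the RKHS $\mathcal H$ of a kernel $k$ on $\mathcal X$.

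**Assumption 3.1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty and compact.

**Assumption 3.2.** The function $f$ lies in $S=\{f\in\mathcal H:\|f\|_{\mathcal H}\le1\}$.

**Assumption 3.3.** The kernel is continuous, and $\max_xk(x,x)=1$.

This is the setting of [1] up to scaling. For a ball of radius $R$, replace $\epsilon$ by $\epsilon/R$. We give $S$ the uniform norm, in which it is compact.

A point $x$ is *$\epsilon$-optimal* for $f$ if $f(x)-\min_{\mathcal X}f<\epsilon$. An algorithm makes a fixed finite number of adaptively chosen queries $x_t\in\mathcal X$, receives answers $y_t$, and reports a point $\hat x\in\mathcal X$.

**Definition 3.1 (List size).** Fix a deterministic algorithm and a *tolerance* $\delta>0$. The *list* of $f$ is the set of all reports in runs with $|y_t-f(x_t)|\le\delta$ for every $t$. The list size $L(\epsilon)$ is the least $L$ such that, for some algorithm and some $\delta>0$, the list of every $f\in S$ has at most $L$ points, all $\epsilon$-optimal for $f$.

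The designer chooses both the budget and the tolerance. Lower bounds on $L$ therefore hold at every budget and every positive error level. The function $L$ is non-increasing.

**Definition 3.2 (Replication probability).** Suppose that the answers carry independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Let $\rho(\epsilon)$ be the supremum, over measurable and possibly randomized algorithms, of
$$\inf_{f\in S}\ \sup_{x\ \epsilon\text{-optimal for }f}\ \mathbb P_f(\hat x=x).$$

Finally, $T(\epsilon)$ denotes the complexity studied in [1]. It is the least number of exact evaluations with which a deterministic algorithm guarantees $\min_tf(x_t)-\min f\le\epsilon$ on $S$.

## 4 Preliminary

We write $\varphi\lesssim\psi$ if $\varphi=O(\psi)$ as $\epsilon\to0$, and $\varphi\asymp\psi$ if this holds in both directions. The positive constants $c$ and $C$ may change from line to line.

**Definition 4.1 (Metric entropy).** Let $\mathcal N(A,\epsilon,\|\cdot\|)$ be the least number of closed balls of radius $\epsilon$ that cover $A$. Put $H(\epsilon)=\log\mathcal N(S,\epsilon,\|\cdot\|_\infty)$.

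At a point where $k(x,x)=1$, the values of the functions in $S$ fill $[-1,1]$. Hence
$$H(\epsilon)\ge\log(1/\epsilon).\tag{1}$$

**Definition 4.2 (Envelope and regularity).** For a non-increasing $\varphi:(0,\frac12]\to(0,\infty)$ and $p>0$, the *$p$-envelope* is
$$\varphi^{[p]}(\epsilon)=\sup_{\lambda\ge1}\lambda^{-p}\varphi(\epsilon/\lambda)\in(0,\infty].$$
We call $\varphi$ *regular* if there are $A\geq1$ and $q\in(0,2)$ such that $\varphi(\epsilon/\lambda)\le A\lambda^q\varphi(\epsilon)$ for all $\lambda\ge1$ and $\epsilon\le\frac12$.

For instance, $\varphi$ is regular if $\varphi\asymp\epsilon^{-p}\log^b\frac1\epsilon$ with $p<2$.

We use three known results. For a compact subset $Y$ of a Euclidean space $V$, let $\omega(Y)=\mathbb E\max_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector in $V$.

**Proposition 4.1 (Gordon [16]).** Let $Y$ be a nonempty compact subset of the centered ball of radius $r$. Let $G:V\to\mathbb R^n$ have independent standard Gaussian entries. Then
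$$\mathbb E\max_{y\in Y}|Gy|\le\omega(Y)+r\sqrt n,\qquad \mathbb E\min_{|u|=1}\max_{y\in Y}\langle u,Gy\rangle\ge\omega(Y)-r\sqrt n.\tag{2}$$
If every point of $Y$ has norm $r$, then
$$\mathbb E\min_{y\in Y}|Gy|\ge\frac{rn}{\sqrt{n+1}}-\omega(Y).\tag{3}$$

These inequalities come from comparing $\langle u,Gy\rangle$ with $\langle g,y\rangle+r\langle g',u\rangle$, where $g'$ is an independent standard Gaussian vector.

**Proposition 4.2 (Sudakov and Dudley, see [19]).** With absolute constants and Euclidean covering numbers,
$$c\sup_{t>0}t\sqrt{\log\mathcal N(Y,t)}\le\omega(Y)\le C\int_0^\infty\sqrt{\log\mathcal N(Y,t)}\,dt.$$

**Proposition 4.3 (Artstein, Milman and Szarek [18]).** Let $N(P,Q)$ be the least number of translates of $Q$ that cover $P$. There are absolute constants $a,b\ge1$ such that every symmetric convex body $Q$ in a Euclidean space with unit ball $B$ satisfies
$$\log N(B,aQ^\circ)\le b\log N(Q,B),\qquad\log N(Q,aB)\le b\log N(B,Q^\circ).$$

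## 5 Main Results

We first express the list size through open covers of $S$. We then compare both the list size and a local form of the entropy with one Gaussian width. They satisfy the same pair of inequalities, and summing over scales gives the theorem. Lem. 5.4 and Thm. 5.1 are proved in this section, and the longer remaining proofs are in the Appendix.

**Notations.** We write $k_x=k(x,\cdot)$ and $\|\cdot\|=\|\cdot\|_{\mathcal H}$. A finite set $F\subset\mathcal X$ is an *$r$-net* if every $x\in\mathcal X$ has some $x'\in F$ with $\|k_x-k_{x'}\|\le r$. In that case $|f(x)-f(x')|\le r$ for all $f\in S$. Such nets exist for every $r>0$.

**Definition 5.1.** A *solution cover* at accuracy $\epsilon$ is a finite open cover $(U_j)$ of $S$, together with points $z_j\in\mathcal X$, such that $z_j$ is $\epsilon$-optimal for every $f\in U_j$. Its *order* is the largest number of its sets that contain a common function.

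**Lemma 5.1.** The list size $L(\epsilon)$ is finite and equals the least order of a solution cover at accuracy $\epsilon$. Moreover, $\rho(\epsilon)=1/L(\epsilon)$.

This gives one tool for each direction.

**Lemma 5.2.**

(a) Let $\Phi:S\to\mathbb R^n$ be continuous. If the functions in each fibre of $\Phi$ have a common $\epsilon$-optimal point, then $L(\epsilon)\le n+1$.

(b) Let $u\mapsto f_u$ be a continuous odd map from the unit sphere of $\mathbb R^n$ to $S$. If $\|f_u\|_\infty\ge2\epsilon$ for all $u$, then $n\le2L(\epsilon)+1$.

**Definition 5.2.** For a finite nonempty $F\subset\mathcal X$, let
$$K_F=\operatorname{conv}\{\pm k_x:x\in F\},\qquad K_F(r)=\{y\in K_F:\|y\|\le r\},\qquad w_F(r)=\omega(K_F(r)).$$
The width is computed in $V_F=\operatorname{span}K_F$. Put $w(r)=\sup_Fw_F(r)\in[0,\infty]$ and $K=\bigcup_FK_F$. For $i\ge0$, let $K_i=\{y\in K:\|y\|\le2^{-i}\}$. The *local entropy* $h_i$ is the logarithm of the largest size of a subset of $K_i$ whose pairwise distances exceed $2^{-i-1}$.

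The set $K=K_0$ is convex, symmetric and totally bounded, so each $h_i$ is finite.

**Lemma 5.3.** With absolute constants, for all integers $i,J\ge0$,
$$c\sqrt{h_i}\le2^iw(2^{-i})\le C\sum_{j\ge0}2^{-j}\sqrt{h_{i+j}},\tag{4}$$
$$cH(C2^{-J})\le\sum_{i=0}^Jh_i\le CH(c2^{-J}).\tag{5}$$

The key lemma says that the list size obeys inequalities of the same form as (4).

**Lemma 5.4.** For every $r>0$,
$$L(5r)\le\frac{w(r)^2}{r^2}+3,\tag{6}$$
$$\frac{w(r)}r\le3\sum_{j\ge0}2^{-j}\sqrt{L(2^{-j-2}r)}.\tag{7}$$

*Proof of (6).* We may assume $w(r)<\infty$. Let $F$ be an $r$-net, and put $n=\lceil w(r)^2/r^2\rceil+1$. Then $n/\sqrt{n+1}>\sqrt{n-1}\ge w(r)/r$.

By (3), there is a linear map $G:V_F\to\mathbb R^n$ whose kernel misses $\{y\in K_F:\|y\|=r\}$. If this set is empty, any $G$ will do. Since $K_F$ is convex and contains $0$, all points of $K_F\cap\ker G$ have norm less than $r$. Let $W$ be the orthogonal complement of $\ker G$ in $V_F$, so that $\dim W\le n$.

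Take $f\in S$, and equip $V_F$ with the norm whose unit ball is $K_F$. The restriction of $\langle f,\cdot\rangle$ to $\ker G$ has norm at most $r$. By the Hahn–Banach theorem, it has an extension to $V_F$ of norm at most $r$. The difference between $\langle f,\cdot\rangle$ and this extension vanishes on $\ker G$, so it equals $\langle v,\cdot\rangle$ for some $v\in W$. Evaluating at $k_x$ gives $\max_{x\in F}|f(x)-v(x)|\le r$.

Cover $S$ by finitely many open uniform balls of radius $r$, with centers $f_j\in S$. Let $v_j\in W$ correspond to $f_j$, and let $(\mu_j)$ be a partition of unity subordinate to these balls. The map $\Phi(f)=\sum_j\mu_j(f)v_j$ is continuous, and $\max_F|f-\Phi(f)|<2r$. A minimizer $z$ of $\Phi(f)$ over $F$ therefore satisfies
$$f(z)<\min_Ff+4r\le\min_{\mathcal X}f+5r.$$
Lem. 5.2(a) gives $L(5r)\le n+1$, which proves (6).

*Proof of (7).* We claim that for every $F$ and $r$,
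$$w_F(r)\le w_F(r/2)+3r\sqrt{L(r/4)}.\tag{8}$$
Put $n=2L(r/4)+2\le4L(r/4)$. For a Gaussian map $G:V_F\to\mathbb R^n$, define
$$a=\min_{|u|=1}\max_{y\in K_F(r)}\langle u,Gy\rangle,\qquad b=\max_{y\in K_F(r/2)}|Gy|.$$
By (2),
$$\mathbb E(a-b)\ge w_F(r)-w_F(r/2)-\tfrac32r\sqrt n.$$
Suppose that (8) fails. Then this expectation is positive, so we can fix $G$ with $a>b$. Choose $\eta>0$ with $\eta r^2<a-b$. For $|u|=1$, let
$$y_u=\operatorname*{arg\,max}_{y\in K_F(r)}\big(\langle u,Gy\rangle-\eta\|y\|^2\big).$$
This is the metric projection of $G^*u/(2\eta)$ onto the symmetric convex set $K_F(r)$. Hence $u\mapsto y_u$ is continuous and odd. Moreover,
$$|Gy_u|\ge\langle u,Gy_u\rangle\ge a-\eta r^2>b.$$
By the definition of $b$, this forces $\|y_u\|>r/2$.

Now regard $f_u=y_u/\|y_u\|\in S$ as an objective function. Since $y_u$ is a convex combination of the functions $\pm k_x$, the reproducing property gives
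$$\|f_u\|_\infty\ge\langle f_u,y_u\rangle=\|y_u\|>r/2.$$
Lem. 5.2(b), with $\epsilon=r/4$, yields $n\le2L(r/4)+1$. This contradicts the choice of $n$ and proves (8).

Apply (8) at $r,r/2,r/4,\dots$ and sum. Since $V_F$ is finite-dimensional, $w_F(t)\to0$ as $t\to0$. Taking the supremum over $F$ gives (7). ∎

We can now state the main result. Put
$$I(\epsilon)=\int_\epsilon^1L(t)\,\frac{dt}t.$$

**Theorem 5.1.** For each $p\in(0,2)$, there is a constant $C_p$, depending only on $p$, such that under Assumptions 3.1–3.3,
$$C_p^{-1}H^{[p]}(\epsilon)\le I^{[p]}(\epsilon)\le C_pH^{[p]}(\epsilon)\qquad\text{for all }0<\epsilon\le\tfrac12.\tag{9}$$
If either $H$ or $I$ is regular, then
$$H(\epsilon)\asymp\int_\epsilon^1L(t)\,\frac{dt}t.\tag{10}$$

The proof eliminates $w$ between Lem. 5.3 and Lem. 5.4. This bounds the local entropy by a weighted sum of list sizes at finer scales, and conversely. The weights decay fast enough to absorb any growth exponent below $2$.

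*Proof of Thm. 5.1.* Let $\tau=(p+2)/2$ and $L_i=L(2^{-i})$. In the proof of (9), all constants depend only on $p$. Since $\tau<2$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{j\geq0}2^{-j}\sqrt{a_j}\Big)^2\le C\sum_{j\geq0}2^{-\tau j}a_j\qquad\text{for all }a_j\ge0.$$
Combine the left side of (4) with (7). Then combine (6), at $r=2^{-i-3}$, with the right side of (4). We obtain
$$h_i\le C\sum_{j\ge0}2^{-\tau j}L_{i+j+2},\qquad L_i\le3+C\sum_{j\ge0}2^{-\tau j}h_{i+j+3}.\tag{11}$$
Since $L$ is non-increasing, we also have
$$I(2^{-J})\le\sum_{i=0}^JL_i\le\frac{I(2^{-J-1})}{\log2}.\tag{12}$$

Let $C_0\ge1$ be the constant inside $H$ on the left of (5). Given $\epsilon\le\frac12$, let $J$ be the least integer with $C_02^{-J}\le\epsilon$. Sum (11) over $0\le i\le J$, and use (5) and (12). This gives
$$H(\epsilon)\le C\sum_{j\ge0}2^{-\tau j}I(c2^{-j}\epsilon),\qquad I(\epsilon)\le3(J+1)+C\sum_{j\ge0}2^{-\tau j}H(c2^{-j}\epsilon),$$
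with $c\le1$. By (1), $J+1\le CH(\epsilon)$. By definition, $\varphi(c2^{-j}\epsilon)\le c^{-p}2^{pj}\varphi^{[p]}(\epsilon)$. Since $\tau>p$, we conclude that $H\le CI^{[p]}$ and $I\le CH^{[p]}$. Taking the envelope is monotone and idempotent, so (9) follows.

For (10), let $\varphi$ be whichever of $H,I$ is regular, with parameters $A$ and $q$, and let $\psi$ be the other. Fix $p\in(q,2)$. By (9),
$$\psi\le C_p\varphi^{[p]}\le C_pA\varphi,\qquad\varphi(\epsilon)\le\sup_{\lambda\ge1}C_p\lambda^{-p}\psi(\epsilon/\lambda).$$
By the first inequality and regularity, the term indexed by $\lambda$ in the supremum is at most $C_p^2A^2\lambda^{q-p}\varphi(\epsilon)$. This is at most $\varphi(\epsilon)/2$ once $\lambda$ exceeds a constant $\lambda_0$. Only the terms with $\lambda\le\lambda_0$ matter, so $\varphi(\epsilon)\le C_p\psi(\epsilon/\lambda_0)$. Regularity then gives $\varphi(\epsilon/\lambda_0)\le A\lambda_0^qC_p\psi(\epsilon/\lambda_0)$, which completes the proof. ∎

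The integral in (10) can be inverted in the usual cases.

**Corollary 5.1.**

(a) If $H$ is regular, then $H(\epsilon)/\log\frac1\epsilon\lesssim L(\epsilon)\lesssim H(\epsilon)$.

(b) If $H(\epsilon^2)\lesssim H(\epsilon)$, then $L(\epsilon)\asymp H(\epsilon)/\log\frac1\epsilon$.

(c) Let $0<p<2$ and $b\in\mathbb R$. Then $H(\epsilon)\asymp\epsilon^{-p}\log^b\frac1\epsilon$ if and only if $L(\epsilon)\asymp\epsilon^{-p}\log^b\frac1\epsilon$.

*Remark 5.1.* Without any regularity, (9) shows that $H\lesssim\epsilon^{-p}$ if and only if $L\lesssim\epsilon^{-p}$, for each $p\in(0,2)$. Every Hölder continuous kernel satisfies such a bound. Indeed, $\{\pm k_x\}$ then has covering numbers $O(\epsilon^{-v})$ for some $v>0$. Its convex hull has entropy $O(\epsilon^{-2v/(v+2)})$ [20, Thm. 2.6.9], and (14) in the Appendix transfers this bound to $H$. Thus $H$ and $L$ have the same growth exponent for all Hölder kernels.

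The next result connects the list size with the evaluation count. It also shows that short lists cost no extra evaluations, up to a factor $3$ in accuracy.

**Proposition 5.1.** We have $L(3\epsilon)\le T(\epsilon)+1$. Moreover, some algorithm with $T(\epsilon)$ non-adaptive queries and positive tolerance has lists of at most $L(\epsilon)$ points, all $3\epsilon$-optimal.

For regular entropy, the theorem of [1] therefore factors as
$$\frac{H(\epsilon)}{\log(1/\epsilon)}\lesssim L(3\epsilon)\le T(\epsilon)+1.$$
The first step loses at most a logarithm. Any polynomial loss occurs in the second.

**Example 5.1 (Finite rank).** Suppose that $Z=\operatorname{conv}\{k_x:x\in\mathcal X\}$ has finite affine dimension $n\ge1$. Suppose also that, within its affine hull, it contains a ball with center $y_0$ and radius $\epsilon_0$. We show that $L(\epsilon)=n+1$ for all $\epsilon\le\epsilon_0$.

Let $V=\operatorname{span}(Z-Z)$. The projection of $f$ onto $V$ determines $f$ up to an additive constant, so Lem. 5.2(a) gives $L(\epsilon)\le n+1$.

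Conversely, take a solution cover of order $L(\epsilon)$ and a subordinate partition of unity $(\mu_j)$. On the unit ball of $V$, define $\Psi(f)=y_0-\sum_j\mu_j(f)k_{z_j}\in V$. If $\|f\|=1$, then $\min f\le\langle f,y_0\rangle-\epsilon_0$, and hence $\langle f,\Psi(f)\rangle>0$. By compactness, the same inequality holds with $\Psi-v$ in place of $\Psi$ for all small $v\in V$. By Brouwer's theorem, each such $\Psi-v$ has a zero, so the image of $\Psi$ has nonempty interior. This image lies in finitely many simplices with at most $L(\epsilon)$ vertices. Hence $L(\epsilon)\ge n+1$.

For the quadratic kernel $(x^\top y)^2$ on the unit sphere, with $d\ge2$, the set $Z$ consists of the positive semidefinite matrices of trace one. We can take $\epsilon_0=1/d$. Thus approximately minimizing a Rayleigh quotient has list size exactly $d(d+1)/2$ for $\epsilon\le1/d$.

### 5.1 Sharp bounds for commonly used kernels

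Throughout this subsection, $\mathcal X=[0,1]^d$, and constants may depend on $d$ and the kernel.

#### 5.1.1 Squared Exponential kernel

For $k(x,y)=\exp(-\gamma|x-y|^2)$ with $\gamma>0$, Kühn [21] proved that $H(\epsilon)\asymp(\log\frac1\epsilon)^{d+1}/(\log\log\frac1\epsilon)^d$. Cor. 5.1(b) applies and gives the following.

**Theorem 5.2.** For the SE kernel,
$$L(\epsilon)\asymp\frac{H(\epsilon)}{\log(1/\epsilon)}\asymp\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^d.$$

#### 5.1.2 Matérn kernel

For smoothness $\nu>0$, the RKHS is norm-equivalent to the Sobolev space $W_2^s$ with $s=\nu+d/2$ [2, Lem. 3]. Its entropy is $H(\epsilon)\asymp\epsilon^{-d/s}$ [22].

**Theorem 5.3.** For the Matérn kernel,
$$L(\epsilon)\asymp\epsilon^{-\frac d{\nu+d/2}}.$$
Furthermore, one algorithm attains this order of list size with $O(\epsilon^{-d/\nu})$ non-adaptive queries and tolerance $\delta\asymp\epsilon$. None of these three orders can be improved, even if the other two are unrestricted.

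The exponent obtained in [1] is thus exact for the list size, for every $\nu$ and $d$.

*Remark 5.2.* Cor. 5.1(c) also preserves delicate logarithms. For the Brownian sheet kernel $\prod_i\min(x_i,y_i)$ with $d=2$, the entropy has order $\epsilon^{-1}\log^{3/2}\frac1\epsilon$ [24, 25], and so does the list size. For $d\ge3$, the entropy form of the small ball conjecture is equivalent to $L(\epsilon)\asymp\epsilon^{-1}\log^{d-1/2}\frac1\epsilon$.

### 5.2 Discussions and limitations

#### 5.2.1 The threshold 2

**Proposition 5.2.** For every non-increasing $\varphi:(0,\frac12]\to(0,\infty)$, there is a kernel on $[0,1]$ satisfying Assumption 3.3 such that $L(\epsilon)\le1+4\epsilon^{-2}$ and $H(\epsilon)\ge\varphi(\epsilon)$ for all small $\epsilon$.

Hence (9) fails for every $p\ge2$, and the hypothesis of Cor. 5.1(a) cannot be dropped. For irregular entropy, Thm. 5.1 compares only the envelopes. It does not determine $L$ at each scale.

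#### 5.2.2 The size of the tolerance

The general upper bound (6) does not quantify $\delta$. At the price of a logarithm in the scale, a simple rule does: subtract fixed offsets before minimizing. This is the exponential shift technique from graph clustering [26].

**Proposition 5.3.** Let $F$ be an $\epsilon/4$-net with $m$ points, and put $\delta=\epsilon/(4+2\log(2m))$. There are offsets $(b_x)_{x\in F}$ with the following property. At tolerance $\delta$, querying $F$ and reporting a minimizer of $y_x-b_x$ gives lists of at most $\lceil e^4(H(\delta)+1)\rceil$ points, all $\epsilon$-optimal.

For Hölder kernels, $m$ can be taken polynomial in $1/\epsilon$, so that $\delta\gtrsim\epsilon/\log\frac1\epsilon$. The values $y_x$ may also come from any surrogate model whose uniform error is at most $\delta$.

## 6 Conclusions

When the metric entropy of an RKHS ball is regular, it equals, up to constants, the logarithmic integral of the list size of global optimization. This identifies a problem for which the entropy bound of [1] is tight up to a logarithm, and it gives exact orders for the standard kernels. Two questions remain. One is to characterize the list size for growth exponents of at least $2$, where entropy no longer determines it. The other is to find the full trade-off between list size and tolerance for a general kernel.

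## Appendix

### A Proof of Lemma 5.1

Let $O_x$ be the set of $f\in S$ for which $x$ is $\epsilon$-optimal. These sets are open and cover $S$, so solution covers exist by compactness.

*From algorithms to covers.* Take an algorithm with tolerance $\delta$ and lists of at most $L$ points, all $\epsilon$-optimal. Let $U_x$ be the set of $f$ for which some run with all errors strictly below $\delta$ reports $x$. The same answers remain admissible for all functions close to $f$, so $U_x$ is open. Also $U_x\subset O_x$, and each $f$ lies in at least one and at most $L$ of these sets. A finite subcover is a solution cover of order at most $L$.

*From covers to algorithms.* Take a solution cover of order $L$. By Lebesgue's lemma, there is $\delta>0$ such that every subset of $S$ of diameter at most $4\delta$ lies in some $U_j$. Query a $\delta$-net. The functions in $S$ that agree with all answers to within $\delta$ form a set of diameter at most $4\delta$. Report $z_j$ for the first $U_j$ containing this set. At tolerance $\delta$, the true $f$ lies in this $U_j$. Hence its list has at most $L$ points, all $\epsilon$-optimal. The rule is measurable, because the answer vectors compatible with some function of the compact set $S\setminus U_j$ form a closed set.

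*Gaussian noise.* Repeat each query of the last algorithm and average the answers. All errors are then at most $\delta$ with probability arbitrarily close to one, uniformly in $f$. This gives $\rho(\epsilon)\ge1/L(\epsilon)$.

Conversely, let $0<\rho'<\rho(\epsilon)$. For some algorithm, with $N$ queries, the sets
$$U_x=\{f\in O_x:\mathbb P_f(\hat x=x)>\rho'\}$$
cover $S$. By the chain rule, the Kullback–Leibler divergence between its runs on $f$ and on $g$ is at most $N\|f-g\|_\infty^2/(2\sigma^2)$. Pinsker's inequality then shows that each $U_x$ is open. No function lies in more than $1/\rho'$ of these sets. Passing to a finite subcover gives $L(\epsilon)\le1/\rho'$. ∎

### B Proof of Lemma 5.2

(a) The sets $\Phi(S)\setminus\Phi(S\setminus O_x)$ are relatively open in $\Phi(S)$, and they cover it by hypothesis. A compact subset of $\mathbb R^n$ has covering dimension at most $n$. Hence this cover has a finite open refinement of order at most $n+1$. Its preimage under $\Phi$ is a solution cover.

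(b) Put $L=L(\epsilon)$. Take a solution cover $U_1,\dots,U_m$ of order $L$ and a subordinate partition of unity $\mu:S\to\mathbb R^m$. Each vector $\mu(f)$ has at most $L$ nonzero entries. Let $\Gamma$ be the Vandermonde matrix $(j^i)_{0\le i<2L,\,1\le j\le m}$. Any set of at most $2L$ of its columns is linearly independent. Therefore $\Gamma\mu(f)=\Gamma\mu(g)$ implies $\mu(f)=\mu(g)$.

Suppose that $n\ge2L+2$, and fix $x_0\in\mathcal X$. Apply the Borsuk–Ulam theorem to
$$u\mapsto(\Gamma\mu(f_u),f_u(x_0))\in\mathbb R^{2L+1}.$$
It gives $u$ with $\mu(f_u)=\mu(-f_u)$ and $f_u(x_0)=0$. Some $z_j$ is then $\epsilon$-optimal for both $f_u$ and $-f_u$, so $\max f_u-\min f_u<2\epsilon$. Since $f_u(x_0)=0$, we get $\|f_u\|_\infty<2\epsilon$, a contradiction. ∎

### C Proof of Lemma 5.3

Let $P_i\subset K_i$ attain $h_i$. Being finite, it lies in some $K_F$, so Sudakov's inequality gives the left side of (4).

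Fix $z\in K$. Consider points of $K$ within $2^{-i}$ of $z$ whose pairwise distances exceed $2^{-i-1}$. The map $y\mapsto(y-z)/2$ sends them into $K_{i+1}$, with pairwise distances exceeding $2^{-i-2}$. So there are at most $e^{h_{i+1}}$ of them. A maximal such family shows that the part of $K$ within $2^{-i}$ of $z$ is covered by at most $e^{h_{i+1}}$ balls of radius $2^{-i-1}$ centered in $K$. Iterating from $z=0$ gives
$$\log\mathcal N(K_i,2^{-i-j},\|\cdot\|)\le h_{i+1}+\dots+h_{i+j}.\tag{13}$$
Dudley's inequality, applied to each $K_F(2^{-i})\subset K_i$, now yields
$$2^iw(2^{-i})\le C\sum_{j\ge1}2^{-j}\sum_{l=1}^j\sqrt{h_{i+l}}=2C\sum_{l\ge1}2^{-l}\sqrt{h_{i+l}}.$$
This proves (4).

Write $H_K(t)=\log\mathcal N(K,t,\|\cdot\|)$. By (13), $H_K(2^{-J})\le\sum_{i\le J}h_i$. For the reverse bound, consider all sums
$$\sum_{0\le t\le J/4}2^{-t-1}y_t,\qquad y_t\in P_{J-4t}.$$
They lie in $K$, because the weights sum to less than one. If $t$ is the largest index at which two choices differ, the distance between their sums exceeds
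$$2^{-J-2}8^t-2^{-J}\sum_{t'<t}8^{t'}\ge2^{-J}8^t\left(\tfrac14-\tfrac17\right)>2^{-J-4}.$$
Hence $\sum_th_{J-4t}\le H_K(2^{-J-5})$. Applying this to those of $J,J-1,J-2,J-3$ that are nonnegative gives $\sum_{i\le J}h_i\le4H_K(2^{-J-5})$.

To deduce (5), it remains to show that
$$H(Ct)\le CH_K(t),\qquad H_K(Ct)\le CH(t).\tag{14}$$
Let $F$ be a $t$-net, and apply Prop. 4.3 to multiples of $K_F$ in $V_F$. The polar of $K_F$ is the unit ball of the norm $\max_F|f|$. The unit ball of $V_F$ has the same restrictions to $F$ as $S$. Every point of $K$ is within $t$ of $K_F$, and $\|f-g\|_\infty\le\max_F|f-g|+2t$ for $f,g\in S$. Finally, moving the centers of a covering into the covered set at most doubles its radius. These changes affect the radii only by absolute factors, which proves (14). ∎

### D Proof of Corollary 5.1

For $1<\lambda\le1/\epsilon$, monotonicity gives
$$I(\epsilon)-I(\lambda\epsilon)\le L(\epsilon)\log\lambda\le I(\epsilon/\lambda).\tag{15}$$

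(a) Use the left side of (15) with $\lambda=1/\epsilon$ and the right side with $\lambda=2$. Then apply (10) and regularity.

(b) There is $A\ge1$ with $H(\epsilon^2)\le AH(\epsilon)$ for all $\epsilon\le\frac12$. Iterating gives $H(\epsilon/\lambda)\le A(1+\log_2\lambda)^{\log_2A}H(\epsilon)$, so $H$ is regular. Now use (10) and both sides of (15) with $\lambda=1/\epsilon$.

(c) Put $\varphi(\epsilon)=\epsilon^{-p}\log^b\frac1\epsilon$. If $L\asymp\varphi$, then $I\asymp\varphi$ is regular, and (10) gives $H\asymp\varphi$. If $H\asymp\varphi$, then $I\asymp\varphi$ by (10), and $L\lesssim\varphi$ by (a). For a sufficiently large fixed $\lambda$, we have $I(\lambda\epsilon)\le I(\epsilon)/2$ for all small $\epsilon$. The left side of (15) then gives $\varphi\lesssim L$. ∎

### E Proof of Proposition 5.1

We use the zero sequence of [1]. Let $X$ be the set of points queried by an algorithm attaining $T(\epsilon)$ when all answers are zero. If $g\in S$ vanishes on $X$, the algorithm makes the same queries on $g$ and on $-g$. Its guarantee then gives $\|g\|_\infty\le\epsilon$.

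Let $P$ be the orthogonal projection onto $\operatorname{span}\{k_x:x\in X\}$. For $f\in S$, both $Pf$ and $f-Pf$ lie in $S$, and the latter vanishes on $X$. Hence $\|f-Pf\|_\infty\le\epsilon$, and every $\epsilon$-optimal point for $Pf$ is $3\epsilon$-optimal for $f$. Lem. 5.2(a) with $\Phi=P$ proves the first claim.

For the second claim, take a solution cover at accuracy $\epsilon$ of order $L(\epsilon)$, and query $X$. Consider the set of all $Pg$, where $g\in S$ agrees with the answers to within $\delta$. Since $Pg$ is a linear function of $g|_X$, this set has diameter $O(\delta)$, uniformly in the answers. For small $\delta$, it lies in some $U_j$. Report $z_j$ for the first such $j$. Then $Pf\in U_j$, which leaves at most $L(\epsilon)$ possible reports, all $3\epsilon$-optimal for $f$. ∎

### F Proof of Theorem 5.3

Since $d/s<2$, the order of $L$ follows from Cor. 5.1(c). The algorithm below is based on the adaptive partitions of Birman and Solomjak [22].

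*Local approximation.* Let $Q$ be a closed dyadic cube of level $j$, that is, of side $2^{-j}$. Let $\Pi_Q$ be tensor-product interpolation of coordinate degree $\lceil s\rceil$ on the uniform grid of $Q$. Its number of nodes $n_0$ and its Lebesgue constant $\Lambda$ do not depend on $Q$. The Bramble–Hilbert lemma, which also holds for fractional $s$ [23], together with Sobolev embedding and scaling, gives
$$\max_Q|f-\Pi_Qf|\le e_f(Q):=C2^{-j\nu}|f|_{W_2^s(Q)}.$$
The squared Sobolev–Slobodeckij seminorm is superadditive over cubes with disjoint interiors. Hence there is $C_1$ such that, for all $f\in S$ and all $j$,
$$\sum_{Q\text{ of level }j}e_f(Q)^2\le C_14^{-j\nu}.\tag{16}$$

*Algorithm.* Put $\eta=\epsilon/13$ and $\delta=\eta/(2\Lambda)$. Let $J\ge0$ be the least integer with $C_14^{-J\nu}\le\eta^2$.

1. Query the grids of all dyadic cubes of level at most $J$. Round each answer to a nearest multiple of $2\delta$, and let $p_Q$ interpolate the rounded values on the grid of $Q$.
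2. Accept such a cube $Q$ if $|p_Q-p_{Q'}|\le4\eta$ on $Q'$ for every cube $Q'\subset Q$ of level $J$.
3. Among the maximal accepted cubes, select one with the smallest value of $\min_Qp_Q$. Report the lexicographically first minimizer of $p_Q$ on $Q$.

The number of queries is $O(2^{Jd})=O(\epsilon^{-d/\nu})$.

*Accuracy.* The rounded values have error at most $2\delta$, so $\max_Q|f-p_Q|\le e_f(Q)+\eta$. At level $J$, this is at most $2\eta$ by (16). Consequently, every cube with $e_f(Q)\le\eta$ is accepted in every run, and every accepted cube satisfies $\max_Q|f-p_Q|\le6\eta$. All cubes of level $J$ are accepted, so the maximal accepted cubes cover $\mathcal X$. The report therefore has regret at most $12\eta<\epsilon$.

*List size.* Fix $f$. The report is determined by the selected cube $Q$ and its polynomial $p_Q$. Each node has at most three possible rounded values, so each $Q$ has at most $3^{n_0}$ possible polynomials. The selected cube is either $\mathcal X$ or a child of a rejected cube, and a rejected cube has $e_f>\eta$. The family of cubes with $e_f>\eta$ does not depend on the run. By (16), its size is at most
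$$\sum_{j\ge0}\min\{2^{jd},C_14^{-j\nu}\eta^{-2}\}=O\big(\eta^{-2d/(2\nu+d)}\big).$$
This is the claimed order.

*Optimality.* The list size is optimal by the first part of the theorem. Even with exact answers, $\Omega(\epsilon^{-d/\nu})$ queries are necessary [2, Thm. 1]. For the tolerance, scale a fixed nonconstant function of $S$ to obtain $g\in S$ with $\max g-\min g=2\epsilon$ and $\|g\|_\infty=O(\epsilon)$. If $\delta\ge\|g\|_\infty$, zero answers are admissible for both $g$ and $-g$. These two functions have no common $\epsilon$-optimal point. Hence $\delta=O(\epsilon)$ is necessary. ∎

### G Proof of Proposition 5.2

For $i\ge1$, let $\psi_i$ be the tent function of height one supported on $[2^{-i},2^{-i+1}]$, with peak at $z_i$. Take $1=a_1\ge a_2\ge\dots>0$ tending to zero, and set
$$k(x,y)=\sum_ia_i^2\psi_i(x)\psi_i(y).$$
This kernel satisfies Assumption 3.3, and $S=\{\sum_i\theta_ia_i\psi_i:\sum_i\theta_i^2\le1\}$. The functions $a_i\psi_i$ show that $H(\epsilon)\ge\log\#\{i:a_i>2\epsilon\}$. If $a_i$ decreases slowly enough, this is at least $\varphi(\epsilon)$ for all small $\epsilon$.

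With the notation of Appendix A, put $z_0=0$, $U_0=O_0$ and $U_i=\{f\in O_{z_i}:f(z_i)<-\epsilon/2\}$. Every $f\in S$ vanishes at $0$. If $f\notin U_0$, its minimum is therefore at most $-\epsilon$ and is attained at some $z_i$, so $f\in U_i$. Only finitely many $U_i$ are nonempty, so they form a solution cover. Since $\sum_if(z_i)^2\le1$, its order is at most $1+4\epsilon^{-2}$. ∎

### H Proof of Proposition 5.3

Draw the offsets $b_x$ independently from the exponential distribution with mean $\delta$. For a fixed function $g$, let $Z_g$ be the number of $x\in F$ whose score $b_x-g(x)$ is within $4\delta$ of the largest score. We claim that
$$\mathbb P(Z_g>t)\le(1-e^{-4})^t\qquad\text{for every integer }t\ge1.$$
This is trivial if $t\ge m$. Otherwise, condition on the $(t+1)$-th largest score $v$ and on the set of $t$ points with larger scores. By memorylessness, their scores are $\max\{v,-g(x)\}$ plus independent exponential variables of mean $\delta$. The event $Z_g>t$ requires all these variables to be at most $4\delta$, which proves the claim.

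Let $t=\lceil e^4(H(\delta)+1)\rceil$, and let $g$ range over the centers of a minimal $\delta$-covering of $S$. The probability that some $Z_g$ exceeds $t$ is at most $1/e$. The probability that some $b_x$ exceeds $\delta\log(2m)$ is at most $1/2$. Fix offsets for which neither event occurs.

Given $f\in S$, choose a center $g$ within $\delta$ of $f$. In every run, the answers are within $2\delta$ of the values of $g$. The report is therefore one of the $Z_g\le t$ points counted above. Its regret is at most $\epsilon/4+2\delta+\delta\log(2m)=3\epsilon/4<\epsilon$. ∎
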